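\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{rmq}{Remark}
\DeclareMathOperator{\Sgn}{Sgn}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}

\title{The sharp sample size for selecting smooth coefficients under an autoregressive Gaussian design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study exact variable selection in linear regression with Gaussian noise of variance $\sigma^2$ and $p$ Gaussian covariates with correlations $\rho^{|j-l|}$, where $0\le\rho<1$ is fixed. The regression vector has at most $s$ non-zero components, each of size at least $a$, and the sum of its squared successive differences is at most $ka^2$. Suppose that these parameters are known, that $k\to\infty$ and that $k\log^7p\ll s\le p/2$. We prove that the minimax sample size is asymptotic to
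\[
n^*=\Lambda\frac{\sigma^2}{a^2}+\left(\frac{3}{4\pi^2}\,\frac{1+\rho}{1-\rho}\,\Lambda ks^2\right)^{1/3},
\]
where $\Lambda$ is explicit and of order $\log p$. Above $n^*$, a polynomial time procedure recovers all the signs. Below $n^*$, every procedure fails on some vector of the class. For moderate noise $n^*=o(s)$, so exact selection is possible with far fewer observations than relevant covariates. The Smooth-Lasso does not achieve this gain: if $s=o(p)$, it needs at least of order $s\log(p/s)$ observations to return the signs of a vector with $s$ non-zero components, whatever its tuning.
\end{abstract}

\section{Introduction}

Consider the linear regression model
\begin{equation}\label{model}
Y=X\beta^*+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2\mathbf I_n),\qquad\sigma\ge0.
\end{equation}
The $n$ rows of $X=(\xi_1,\ldots,\xi_p)$ are i.i.d.\ $\mathcal N(0,\Sigma)$ and independent of $\varepsilon$. The covariates are ordered, and $\Sigma_{j,l}=\rho^{|j-l|}$ for a fixed $\rho\in[0,1)$. Our goal is to recover the set $\A^*=\{j:\beta^*_j\neq0\}$, together with the signs, when successive coefficients tend to be close.

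For ordered covariates, Hebiri \cite{H} proposed the Smooth-Lasso (S-Lasso). It is the case $\nu=0$ of the criterion
\begin{equation}\label{slasso}
\frac1n|Y-X\beta|_2^2+\lambda|\beta|_1+\mu\sum_{j=2}^p(\beta_j-\beta_{j-1})^2+\nu|\beta|_2^2 ,
\end{equation}
while $\mu=0$ gives the Elastic-Net \cite{ZH}. The $l_2$-fusion term was meant to improve on the Lasso in variable selection. In particular, it allows more than $n$ covariates to be selected. Conditions for the selection consistency of such estimators are given in \cite{H,HG,JY}, and graph-based penalties for correlated designs are analysed in \cite{Li}. These works leave a basic question open: \emph{how many observations does variable selection require when the coefficients are smooth?}

Without smoothness, the question has been studied in depth. For independent covariates the Lasso needs about $2s\log(p-s)$ observations, where $s=|\A^*|$ \cite{W1}. Necessary conditions for arbitrary procedures are proved in \cite{W2,FRG}, and near-optimal polynomial time procedures in \cite{NT}. Sharp constants are known in the sequence model \cite{BNST}. They are also known in regression when $n$ is much larger than $s$ \cite{GJWY}, including for locally correlated covariates \cite{JJ,JZZ}. Structure in the support can remove the logarithmic factor, which leaves a sample size of order $s$ \cite{BCDH}. Fewer than $s$ observations suffice for vectors described by few parameters, such as piecewise constant vectors \cite{GMS}. In that case the whole vector is recovered from noiseless data.

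We measure smoothness by the $l_2$-fusion penalty itself. Extend $\beta\in\mathbb R^p$ by zero to $\mathbb Z$, put $(D\beta)_j=\beta_j-\beta_{j-1}$, and define
\begin{equation}\label{class}
\B=\Big\{\beta\in\mathbb R^p:\ \#\{j:\beta_j\ne0\}\le s,\ \ \min_{j:\beta_j\neq0}|\beta_j|\ge a,\ \ |D\beta|_2^2\le ka^2\Big\}.
\end{equation}
For $k>2$ this class contains $s$-dimensional balls. Hence $\beta^*$ is not identifiable when $n<s$, even if $\sigma=0$. We show that its support can still be found exactly, and we determine the required sample size with its constant, in the regime $k\to\infty$, $k\log^7p\ll s\le p/2$. For example, if $\rho=\sigma=0$ and $k=p^{o(1)}$, the threshold is
\[
n^*\sim\Big(\frac{3}{2\pi^2}\,k\,s^2\log p\Big)^{1/3}.
\]
It is attained in polynomial time by a procedure which knows the parameters of the class. To our knowledge, even the order of this threshold was unknown. We also prove that, when $s=o(p)$, the minimizers of \eqref{slasso} need at least of order $s\log(p/s)$ observations, however smooth $\beta^*$ is.

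The main idea is to regard the fine variations of $\beta^*$ inside its support as noise, against which each covariate is tested. The best level to which this noise can be reduced is governed by Pinsker's filtering problem \cite{P}. Several of our tools come from earlier work. Ridge regression with a random design is analysed in \cite{Di,HMRT}, and estimation over ellipsoids with a random design in \cite{PWX}. Testing a covariate while modelling distant ones as random effects is standard in genetics \cite{Y}. We also use debiasing \cite{ZZ} on a split sample as in \cite{NT}, the passage to innovations as in \cite{KKMR}, and least favorable local patterns as in \cite{JJ,JZZ}.

Section~\ref{sec:proc} describes the procedure. Section~\ref{sec:theory} states the matching upper and lower bounds, and Section~\ref{sec:comp} compares them with the S-Lasso. The theorems are proved in the appendices.

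\section{The Smooth-Scan procedure}\label{sec:proc}

Put
\[
\bar\rho=\sqrt{1-\rho^2},\qquad \kappa=\frac{1+\rho}{1-\rho},\qquad d_0=\sqrt{\min(1,2-2\rho)},\qquad d_1=\sqrt{\frac{1-\rho^2}{1+\rho^2}},
\]
and define
\begin{gather}
\Lambda=2\max\left\{\frac{(\sqrt{\log p}+\sqrt{\log k})^2}{d_0^2},\ \frac{(\sqrt{\log s}+\sqrt{\log k})^2}{d_1^2}\right\},\label{Lambda}\\
m=\Big(\frac{3\kappa\Lambda ks^2}{4\pi^2}\Big)^{1/3},\qquad n^*=\Lambda\frac{\sigma^2}{a^2}+m.\label{nstar}
\end{gather}
After dividing $Y$ by $a$, we may take $a=1$. We do so in this section and in the proofs.

We first remove the correlation. Extend each row of $X$ to a stationary Gaussian Markov chain indexed by $\mathbb Z$. The procedure uses only $O(p)$ of the new columns, and it simulates them from their conditional law. The innovations $z_j=(\xi_j-\rho\xi_{j-1})/\bar\rho$ are independent $\mathcal N(0,\mathbf I_n)$ vectors. We write $Z\theta=\sum_j\theta_jz_j$ and
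\[
(T\beta)_i=\bar\rho\sum_{l\ge0}\rho^l\beta_{i+l},\qquad\theta^*=T\beta^*.
\]

\begin{lm}\label{lm:white}
We have $X\beta=ZT\beta$ and $(T^{-1}\theta)_j=(\theta_j-\rho\theta_{j+1})/\bar\rho$. The operators $T$ and $T^{-1}$ on $l_2(\mathbb Z)$ commute with $D$ and have norm at most $\sqrt\kappa$. If every point of $F\subset\mathbb Z$ is at distance at least $t\ge1$ from the support of $\beta$, then $|(T\beta)_F|_2\le\sqrt\kappa\,\rho^t|\beta|_2$.
\end{lm}

This follows from $\xi_j=\bar\rho\sum_{l\ge0}\rho^lz_{j-l}$ and the triangle inequality, since $\bar\rho/(1-\rho)=(1+\rho)/\bar\rho=\sqrt\kappa$.

Fix $\delta\in(0,1)$ and put $\eta=\delta/10$. We use $\lceil(1+\delta)n^*\rceil$ observations, split into two samples of size $n_1=\lfloor\eta n^*\rfloor$ and a third sample containing the rest. For large constants $C_1,C_2$ depending on $(\rho,\delta)$, set
\begin{gather*}
h=\Big\lceil\frac{C_1s\log p}{m}\Big\rceil,\qquad b=\lceil C_2\log^2p\rceil,\qquad w=\lceil\log\log p\rceil,\\
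H=\big\lceil\sqrt{s/k}\,\big\rceil,\qquad M=\frac{2mH}{s},\qquad\tau^2=\sigma^2+\kappa kh^2+1 .
\end{gather*}
Partition $\mathbb Z$ into intervals of length $h$, called \emph{bins}, and separately into intervals of length $H$, called \emph{cells}.

\medskip\noindent\textbf{Step 1 (rough fit, first sample).} Consider the vectors that are constant on each bin and vanish on the bins which do not meet $[1-b,p+b]$. Among them, let $\tilde\theta$ minimize $|\theta|_1$ subject to $|Y-Z\theta|_2\le2\tau\sqrt{n_1}$.

\medskip\noindent\textbf{Step 2 (localization, second sample).} Put $\check\theta=\tilde\theta+n_1^{-1}Z'(Y-Z\tilde\theta)$ and $\check\beta_j=(\check\theta_j-\rho\check\theta_{j+1})/\bar\rho$. Let
\[
V=\{1\le j\le p:\ |\check\beta_j+\cdots+\check\beta_{j+b-1}|>b/2\},
\]
and let $U$ be the union of the cells within distance $2b$ of $V$.

\medskip\noindent\textbf{Step 3 (local fits, third sample).} Do the following for each $j\in\{1,\ldots,p\}$. Let $I=I_j=[j-w,j+w]$, and call a cell \emph{local} if it meets $I$. On each non-local cell of $U$, take the orthonormal cosine basis $\phi_0,\ldots,\phi_{H-1}$. This basis diagonalizes the sum of the squared differences inside the cell, with eigenvalues $4\sin^2(\pi l/2H)$. It provides regressors $Z\phi_l$.

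Project out the regressors with $l\le\eta M$, and also the columns $z_i$ of the local cells with $i\notin I$. Write $Y$ and all other columns in an orthonormal basis of the remaining space, and let $N$ be its dimension. Give each remaining regressor $g=Z\phi_l$ the weight $\omega_g=(1-l/M)_+$, and put
\begin{equation}\label{W}
W=\Big(\gamma\mathbf I_N+\sum_g\frac{\omega_g}{1-\omega_g}\,gg'\Big)^{-1},\qquad\gamma=N-\sum_g\omega_g .
\end{equation}
Estimate $\theta^*_I$ and $\beta^*_j$ by
\[
\hat\theta^{(j)}=(Z_I'WZ_I)^{-1}Z_I'WY,\qquad\hat\beta_j=\big(\hat\theta^{(j)}_j-\rho\,\hat\theta^{(j)}_{j+1}\big)/\bar\rho .
\]

\medskip\noindent\textbf{Step 4 (selection).} For $q\in\{k,s,p\}$ put
\[
t_q=\frac1{1+\eta}\left(\sqrt{\frac{2\log q}{\Lambda}}+\frac{\eta}{3}\min(d_0,d_1)\right).
\]
Set $\hat S_j=\Sgn(\hat\beta_j)$ if
\begin{equation}\label{rule}
d_1|\hat\beta_j|>t_k\qquad\text{and}\qquad\Big(j\in V\ \text{ or }\ |\hat\theta^{(j)}|_2>t_p\Big),
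\end{equation}
and set $\hat S_j=0$ otherwise. If some step is undefined, return $\hat S=0$.

\begin{rmq}[Implementation]
The procedure solves one convex program and $p$ generalized least squares problems. Its cost is polynomial in $n$ and $p$. It uses the values of $s,k,a,\sigma$ and $\rho$.
\end{rmq}

\section{Theoretical results}\label{sec:theory}

All limits are taken as $p\to\infty$ with $\rho$ fixed. The parameters $s,k,a,\sigma$ may depend on $p$, and the ratio $\sigma/a$ is unrestricted. We make two assumptions.
\begin{itemize}
\item \textit{Assumption (A1). We have $k\to\infty$ and $s\le p/2$.}
\item \textit{Assumption (A2). We have $s/(k\log^7p)\to\infty$.}
\end{itemize}
A vector with $s$ isolated components of size $a$ has $|D\beta|_2^2=2sa^2$. Thus (A2) asks for a polylogarithmic gain in smoothness over such a vector. The class $\B$ still allows isolated relevant covariates, isolated irrelevant ones and changes of sign.

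\subsection{Consistency in variable selection}

\begin{thm}\label{th:up}
Consider model~\eqref{model} under Assumptions (A1)--(A2), and fix $\delta\in(0,1)$. If $n\ge(1+\delta)n^*$, the Smooth-Scan procedure satisfies
\[
\inf_{\beta^*\in\B}\PP\big(\hat S=\Sgn(\beta^*)\big)\rightarrow1 .
\]
\end{thm}

\subsection{Optimality of the sample size}

\begin{thm}\label{th:low}
Consider model~\eqref{model} under Assumptions (A1)--(A2), and fix $\delta\in(0,1)$. If $n\le(1-\delta)n^*$, then
\[
\sup_{\hat\A}\ \inf_{\beta^*\in\B}\PP\big(\hat\A=\A^*\big)\rightarrow0 .
\]
The supremum is over all selectors. They may be randomized and may depend on $s,k,a,\sigma$ and $\rho$.
\end{thm}

\begin{rmq}[Fewer observations than relevant covariates]
We have $\Lambda\asymp\log p$ and $m/s\asymp(k\log p/s)^{1/3}\to0$. Hence $n^*=o(s)$ whenever $\sigma^2\log p=o(sa^2)$.
\end{rmq}

\begin{rmq}[Meaning of the constants]
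The first term in \eqref{Lambda} comes from detecting an isolated coefficient, or two adjacent coefficients of opposite signs, among $p$ positions. The second comes from detecting an isolated zero among $s$ relevant covariates, when its two neighbors partly compensate for it. Smoothness allows only about $k$ such defects. These tasks require an effective noise variance of $a^2/\Lambda$ per coordinate. At that noise level, Pinsker's risk for the smooth part of the signal is $a^2m/\Lambda$. Formula \eqref{nstar} says that $\sigma^2$ plus this risk, divided by $n^*$, equals $a^2/\Lambda$.
\end{rmq}

\begin{rmq}[Effect of the correlation]
The threshold $n^*$ increases with $\rho$. In this minimax problem, positive correlation between successive covariates makes selection harder. The gain comes from the smoothness of the coefficients.
\end{rmq}

\section{Comparison with the S-Lasso and the Elastic-Net}\label{sec:comp}

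The next result holds simultaneously for all values of the tuning parameters. It therefore covers every data-driven calibration.

\begin{thm}\label{th:slasso}
Consider model~\eqref{model}, and let $\beta^*$ be any deterministic vector with exactly $s\ge1$ non-zero components, where $p/s\to\infty$. Fix $\delta\in(0,1)$ and suppose that
\[
n\le(2-\delta)\,\frac{1-\rho}{1+\rho}\,s\log(p/s).
\]
With probability tending to one, there are no $\lambda>0$ and $\mu,\nu\ge0$ for which a minimizer of \eqref{slasso} has the signs of $\beta^*$.
\end{thm}

The normalized versions of the S-Lasso in \cite{H} are positive multiples of it, so the theorem applies to them too. For example, take $p=s^2$, $k=\log s$ and $\sigma=a$. The S-Lasso then needs at least of order $s\log s$ observations, whereas $n^*\asymp(s\log s)^{2/3}$.

\begin{rmq}[Thresholding]\label{rq:thr}
In high dimension, \cite{H} selects variables by thresholding the S-Lasso, on the basis of a sup-norm bound. Such a bound also fails in our regime. Let $\beta^*$ equal $a$ on an interval of length $s$ and zero elsewhere. Suppose that $p\ge s^2$, $\sigma^2\le sa^2$ and $n=o(s)$. Then, with probability tending to one, every minimizer of \eqref{slasso} with $\lambda>0$ is at sup-norm distance more than $a/3$ from $\beta^*$ (see Appendix~B). We do not claim that every post-processing of the S-Lasso fails.
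\end{rmq}

\section{Conclusion}

Under Assumptions (A1)--(A2), variable selection over the class \eqref{class} has a sharp threshold at $n^*$, and this threshold is attained in polynomial time. A small $l_2$-fusion penalty does make exact selection possible with $n=o(s)$ when the noise is moderate. Adding this penalty to the Lasso criterion does not realize the gain. Our results are asymptotic and concern a Gaussian design with fixed $\rho$. Adaptation to unknown parameters, and the range where $s/k$ is at most of order $\log^7p$, are not treated here.

\section*{Appendix A.}

This appendix contains two lemmas and the proof of Theorem~\ref{th:up}. We use Gaussian concentration, Bernstein's and Slepian's inequalities, and the usual bounds on the extreme singular values of Gaussian matrices; see \cite{V}. Since $\Lambda\asymp\log p$, Assumption (A2) gives
\begin{equation}\label{growth}
\begin{gathered}
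k\log^5p=o(m),\qquad m=o(s),\qquad b+h+w=o(H),\qquad H=o(m),\\
kH=o(s),\qquad M\to\infty,\qquad M=o(H).
\end{gathered}
\end{equation}

The first lemma is a form of the classical leave-one-out computation for ridge regression (compare \cite{Di,HMRT}).

\begin{lm}\label{lm:ridge}
Fix $c,\epsilon\in(0,1)$. Let $G$ be a standard Gaussian matrix with $N$ rows and finitely many columns $g_l$. Let $0\le\omega_l\le1-c$, and suppose that $\gamma=N-\sum_l\omega_l\ge cN$. Put
\[
v_l=\frac{\omega_l}{1-\omega_l},\qquad W=\Big(\gamma\mathbf I_N+\sum_lv_lg_lg_l'\Big)^{-1}.
\]
Let $\vartheta$ be a deterministic vector such that
\begin{equation}\label{biasvar}
\sum_l(1-\omega_l)^2\vartheta_l^2+\sum_l\omega_l^2\le N .
\end{equation}
There are $c'>0$ and $N_0$, depending only on $(c,\epsilon)$, such that for $N\ge N_0$, with probability at least $1-e^{-c'N}$,
\[
|\Tr W-1|\le\epsilon\qquad\text{and}\qquad|WG\vartheta|_2\le1+\epsilon .
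\]
\end{lm}

\begin{proof}
Implicit constants depend only on $c$. We have $v_l=O(1)$, $\sum_lv_l=O(N)$, $|\vartheta|_2^2=O(N)$ and $\|W\|\le1/\gamma=O(1/N)$. Let $\Delta=\mathrm{diag}(v_l)$. Then
\[
dW=-W(dG\,\Delta G'+G\Delta\,dG')W,\qquad\|\Delta^{1/2}G'W\|^2\le\|W\| .
\]
So $G\mapsto W$ is $O(N^{-3/2})$-Lipschitz in Frobenius norm, and $\Tr W$ is $O(1/N)$-Lipschitz.

Put $t=\E\Tr W$ and $u=\E\Tr W^2$. Let $W_l$ be defined like $W$ without the term $v_lg_lg_l'$, and let $q_l=g_l'W_lg_l$. The Sherman--Morrison formula gives
\[
Wg_l=\frac{W_lg_l}{1+v_lq_l}.
\]
By interlacing, $|\Tr W_l^i-\Tr W^i|\le\gamma^{-i}$ for $i=1,2$. Given $W_l$, the variable $q_l$ has mean $\Tr W_l$ and variance $2\Tr W_l^2=O(1/N)$. Hence $\E(q_l-t)^2=O(1/N)$.

Now $N=\Tr(WW^{-1})=\gamma\Tr W+\sum_lv_lq_l/(1+v_lq_l)$. Taking expectations,
\[
N=\gamma t+\sum_l\frac{v_lt}{1+v_lt}+O(\sqrt N).
\]
The main term increases in $t$ with slope at least $cN$, and it equals $N$ at $t=1$. Thus $t=1+O(N^{-1/2})$, and concentration gives the claim on $\Tr W$.

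The variable $g_l'W_l^2g_l$ has mean $u+O(N^{-2})$ and $L^2$ norm $O(1/N)$. By the Cauchy--Schwarz inequality,
\[
\E|Wg_l|_2^2=\E\frac{g_l'W_l^2g_l}{(1+v_lq_l)^2}=(1-\omega_l)^2u+O(N^{-3/2}).
\]
Insert this in the identity $\Tr W=\gamma\Tr W^2+\sum_lv_l|Wg_l|_2^2$. We obtain
\[
t=u\Big(N-\sum_l\omega_l^2\Big)+O(N^{-1/2}).
\]
Changing the sign of a column does not change $W$, so the cross terms in $\E|WG\vartheta|_2^2$ vanish. Using \eqref{biasvar},
\[
\E|WG\vartheta|_2^2=u\sum_l(1-\omega_l)^2\vartheta_l^2+O(N^{-1/2})\le1+O(N^{-1/2}).
\]

Finally, let $\Pi$ be the projection onto the centered ball of radius $2\sqrt N|\vartheta|_2=O(N)$, and put $f(G)=|W\,\Pi(G\vartheta)|_2$. This function is $O(N^{-1/2})$-Lipschitz. It is at most $|WG\vartheta|_2$, with equality outside an event of probability $e^{-N/2}$. Concentration of $f$ proves the second claim.
\end{proof}

The second lemma shows that a relevant covariate leaves a signal of size nearly $d_0$ in its window, whatever its neighbors are.

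\begin{lm}\label{lm:window}
If $\beta^*\in\B$, $a=1$ and $\beta^*_j\neq0$, then $|\theta^*_{I_j}|_2\ge d_0-3/(\bar\rho\sqrt w)$.
\end{lm}

\begin{proof}
Let $\alpha\ne0$ be a finitely supported vector whose non-zero entries have size at least one. We first show that $|T\alpha|_2\ge d_0$. Note that $|T\alpha|_2^2$ is the variance of $\sum_i\alpha_ix_i$, where $(x_i)$ is a row of the design. Let $i\le l$ be the extreme points of the support of $\alpha$.

If $l=i$, the variance is at least $1$. If $l=i+1$, it is at least $(1-\rho)(\alpha_i^2+\alpha_l^2)\ge2(1-\rho)$. If $l>i+1$, then given $x_{i+1},\ldots,x_{l-1}$ the variables $x_i$ and $x_l$ are independent with variance $1-\rho^2$. The variance is then at least $2(1-\rho^2)\ge 2(1-\rho)$.

For the lemma, we may assume $|\theta^*_{I_j}|_2\le1$. There are then $i_1<j<i_2$ in $I_j$ with $|\theta^*_{i_1}|,|\theta^*_{i_2}|\le w^{-1/2}$. Let $\alpha$ be the restriction of $\beta^*$ to $[i_1,i_2-1]$. We have
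\[
(T\alpha)_i=\begin{cases}0,&i\ge i_2,\\ \theta^*_i-\rho^{i_2-i}\theta^*_{i_2},&i_1\le i<i_2,\\ \rho^{i_1-i}(T\alpha)_{i_1},&i<i_1.\end{cases}
\]
Therefore $d_0\le|T\alpha|_2\le|\theta^*_{I_j}|_2+3/(\bar\rho\sqrt w)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:up}]
All estimates below are uniform in $\beta^*\in\B$. Let
\[
\partial=\{j:\Sgn\beta^*_j\ne\Sgn\beta^*_{j-1}\}.
\]
Each point of $\partial$ contributes at least one to $|D\beta^*|_2^2$, so $|\partial|\le k$. A \emph{run} is a maximal interval on which $\beta^*$ has a constant non-zero sign. There are at most $k$ runs.

At the first point $i$ of a run $R$ we have $|\beta^*_i|\le|(D\beta^*)_i|$. Hence the Cauchy--Schwarz inequality gives
\begin{equation}\label{run}
|\beta^*_R|_2^2\le|R|^2\,|(D\beta^*)_R|_2^2 .
\end{equation}
In particular $|\beta^*|_2^2\le s^2k\le p^3$, so that $\rho^{b/2}|\beta^*|_2\to0$. Lemma~\ref{lm:white} also gives $|D\theta^*|_2^2\le\kappa k$.

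\medskip\noindent\emph{Step 1.} The number of bins within distance $b$ of $\A^*$ is at most $(s+2kb)/h+2k$. For large $p$ this is at most $K=2s/h+2k$. Let $\theta^{(1)}$ equal the mean of $\theta^*$ on each of these bins, and zero elsewhere. The Poincar\'e inequality on each bin and Lemma~\ref{lm:white} give
\[
|\theta^*-\theta^{(1)}|_2^2\le\kappa kh^2+1.
\]
The entries of $Y-Z\theta^{(1)}$ are thus i.i.d.\ centered Gaussian with variance at most $\tau^2$. So $\theta^{(1)}$ is feasible with probability tending to one.

We use the following result of \cite{CRT}, in which $C_0$ is an absolute constant. Let $G$ be a standard Gaussian matrix with $n_1\ge C_0K\log p$ rows and at most $3p$ columns. With probability tending to one, for every $K$-sparse $x$ and every $y$ with $|y-Gx|_2\le t\sqrt{n_1}$, any vector of least $l_1$ norm satisfying this constraint is within Euclidean distance $C_0t$ of $x$.

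Apply it to the columns $h^{-1/2}\sum_{i\in\text{bin}}z_i$. By \eqref{growth}, the condition on $n_1$ holds if $C_1$ is large. We get $|\tilde\theta-\theta^*|_2=O(\tau)$. Moreover $kh^2=O(m\log p)$ and $\sigma^2\le n^*/\Lambda$, so $\tau^2=O(n^*\log p)$.

\medskip\noindent\emph{Step 2.} The mean of $\beta^*$ over $[j,j+b-1]$ equals $u_j'\theta^*$ for a vector $u_j$ with $|u_j|_2^2\le\kappa/b$. Given the first sample, $u_j'(\check\theta-\theta^*)$ is the centered average of $n_1$ i.i.d.\ products of two Gaussian variables. Their standard deviations are $|u_j|_2$ and $O(\tau)$. By Bernstein's inequality, with probability tending to one,
\[
\max_{1\le j\le p}|u_j'(\check\theta-\theta^*)|=O\Big(\tau\sqrt{\frac{\log p}{bn_1}}\Big)=O\Big(\frac{\log p}{\sqrt b}\Big).
\]
The constant does not depend on $C_2$, so the maximum is at most $1/3$ for large $C_2$. On this event,
\begin{equation}\label{V}
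\begin{aligned}
&j\in V&&\text{if $[j,j+b-1]$ lies in a run},\\
&j\notin V&&\text{if $\beta^*$ vanishes on $[j,j+b-1]$}.
\end{aligned}
\end{equation}
It follows that $U$ lies within distance $3b+H$ of $\A^*$. Hence
\begin{equation}\label{Usize}
|U|\le s+2k(3b+H)=(1+o(1))s .
\end{equation}
Also, $U$ contains every point within distance $b$ of a run of length at least $b$. By \eqref{run}, the shorter runs have total squared norm at most $b^2k$. Applying Lemma~\ref{lm:white} separately to the long and the short runs gives $|\theta^*_{U^c}|_2\le o(1)+b\sqrt{\kappa k}$. Therefore
\begin{equation}\label{Uout}
\Lambda|\theta^*_{U^c}|_2^2=O(k\log^5p)=o(m).
\end{equation}

\medskip\noindent\emph{Step 3.} Condition on the first two samples, assume \eqref{V}--\eqref{Uout}, and fix $j$. The set $U$ has at most $(1+o(1))s/H$ cells. So the number of directions projected out is at most
\[
(1+o(1))\frac sH(\eta M+1)+2H=(2\eta+o(1))m .
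\]
Thus $N\ge(1+\delta-4\eta-o(1))n^*$.

All our regressors are images under $Z$ of orthonormal vectors, so they are independent. Conditionally on those projected out, the data take the form
\[
Y=Z_I\theta^*_I+G\vartheta,
\]
where $(Z_I,G)$ is a standard Gaussian matrix with $N$ rows. The columns of $G$ are the remaining cosine regressors and one further column, of weight zero. This last column collects $\varepsilon$ and the part of $\theta^*$ lying outside $U$ and the local cells. Its squared coefficient is at most $\sigma^2+|\theta^*_{U^c}|_2^2$.

Since $\sum_{l\ge1}(1-l/M)_+\le M/2$ and $\sum_{l\ge1}(1-l/M)_+^2\le M/3$, we have
\[
\sum_g\omega_g\le(1+o(1))m,\qquad\sum_g\omega_g^2\le(1+o(1))\frac{2m}3 .
\]
In particular $\gamma/N$ is bounded away from zero. Also $\omega_g\le1-\eta$. As $M=o(H)$, uniformly in $0\le l<H$,
\[
\min(l/M,1)\le(1+o(1))\frac{H}{\pi M}\,2\sin\frac{\pi l}{2H}.
\]
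The cosine regressors therefore contribute to $\sum_g(1-\omega_g)^2\vartheta_g^2$ at most
\[
(1+o(1))\frac{H^2}{\pi^2M^2}|D\theta^*|_2^2\le(1+o(1))\frac{\kappa ks^2}{4\pi^2m^2}=(1+o(1))\frac{m}{3\Lambda}.
\]
Put $\Lambda_+=(1+\delta/2)\Lambda$. Together with \eqref{Uout}, these bounds give, for large $p$,
\[
\Lambda_+\sum_g(1-\omega_g)^2\vartheta_g^2+\sum_g\omega_g^2\le(1+\delta/2+o(1))\,n^*\le N .
\]
So Lemma~\ref{lm:ridge} applies to $\sqrt{\Lambda_+}\,\vartheta$, for any fixed $\epsilon$.

Given $G$, the vector $Z_I'WG\vartheta$ equals $|WG\vartheta|_2\,\zeta_j$, where $\zeta_j\sim\mathcal N(0,\mathbf I_{2w+1})$. Since $\|W\|=O(1/N)$ and $w=o(N)$, Bernstein's inequality and a net of the unit sphere give
\[
\|Z_I'WZ_I-(\Tr W)\mathbf I_{2w+1}\|\le\epsilon
\]
outside an event of probability exponentially small in $N$. As $N/\log p\to\infty$, we may take a union bound over $j$. Since $(1+\eta)^2<1+\delta/2$, a small enough $\epsilon$ gives, with probability tending to one and for all $j$,
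\[
e_j:=|\hat\theta^{(j)}-\theta^*_{I_j}|_2\le\frac{1+\epsilon}{1-2\epsilon}\,\frac{|\zeta_j|_2}{\sqrt{\Lambda_+}}\le\frac{|\zeta_j|_2}{(1+\eta)\sqrt\Lambda}.
\]

\medskip\noindent\emph{Step 4.} Call $j$ a \emph{border point} if it is within distance $b$ of $\partial$. There are at most $k(2b+1)$ border points. We have $\PP(|\zeta_j|_2>\sqrt{2w+1}+t)\le e^{-t^2/2}$, and $w+\log b=o(\Lambda)$. Three union bounds show that, for some constant $c>0$ and with probability tending to one,
\[
e_j\le t_p-c\ \text{ for all }j,\qquad e_j\le t_s\ \text{ on }\A^*,\qquad e_j\le t_k\ \text{ at border points}.
\]
By \eqref{Lambda}, we can choose $c$ so that also $t_p+t_k\le d_0-c$ and $t_s+t_k\le d_1-c$. Finally, the Cauchy--Schwarz inequality gives $d_1|\hat\beta_j-\beta^*_j|\le e_j$. We now check rule \eqref{rule}.

Suppose $\beta^*_j=0$. If $j$ is a border point, then $d_1|\hat\beta_j|\le t_k$. Otherwise $\beta^*$ vanishes on $[j-b,j+b]$. Then $j\notin V$, and Lemma~\ref{lm:white} gives $|\hat\theta^{(j)}|_2\le o(1)+e_j\le t_p$. In both cases $\hat S_j=0$.

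Suppose $\beta^*_j\neq0$. Then $\hat\beta_j$ has the correct sign and $d_1|\hat\beta_j|\ge d_1-t_s>t_k$. If $j$ is not a border point, then $j\in V$. If it is, Lemma~\ref{lm:window} gives $|\hat\theta^{(j)}|_2\ge d_0-o(1)-t_k>t_p$. In both cases $\hat S_j=\Sgn\beta^*_j$.
\end{proof}

\section*{Appendix B.}

This appendix contains the proofs of the negative results.

\begin{proof}[Proof of Theorem~\ref{th:low}]
We construct a prior that is asymptotically supported on $\B$ and under which the Bayes selector fails. In this proof, $\eta\le\delta/100$ is a small positive constant to be chosen, and we put
\[
\Lambda_-=(1-\delta/2)\Lambda,\qquad L=2(1-\delta/2)m,\qquad s_1=\lfloor(1-\eta)s\rfloor,\qquad K=\lceil k/\log k\rceil .
\]

\medskip\noindent\emph{The prior.} It is the sum of three parts.

The first part, $\beta^0$, is deterministic. It equals $2$ on the last $s_1$ positions of $\{1,\ldots,p\}$. It equals $1$ on the preceding $\lfloor\eta s/2\rfloor$ positions, which we call the \emph{plateau}. It vanishes elsewhere.

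The second part consists of local defects. Let $\mathbf e_i$ be the canonical vectors.
\begin{itemize}
\item Suppose the first term attains the maximum in \eqref{Lambda}. The \emph{sites} are the multiples of $w$ in $[1,p/4]$. Put $\psi^{(j)}=\mathbf e_j$ if $\rho\le1/2$, and $\psi^{(j)}=\mathbf e_j-\mathbf e_{j+1}$ if $\rho>1/2$. Put $d=d_0$.
\item Otherwise, the sites are the multiples of $w$ in the interior of the plateau. Put $\psi^{(j)}=-\mathbf e_j+\frac{\rho}{1+\rho^2}(\mathbf e_{j-1}+\mathbf e_{j+1})$ and $d=d_1$.
\end{itemize}
In both cases $\psi^{(j)\prime}\Sigma\psi^{(j)}=d^2$. The number $J$ of sites satisfies $K=o(J)$ and
\begin{equation}\label{sites}
\sqrt{2\log(J-K)}+\sqrt{2\log K}=(1+o(1))\,d\sqrt\Lambda .
\end{equation}
Let $\mathcal T$ be a uniformly random set of $K$ sites.

The third part is a smooth Gaussian vector. For integers $\eta L<l<L$, let $\varphi_l$ equal $\sqrt{2/s_1}\sin(\pi li/s_1)$ at position $p-s_1+1+i$, for $1\le i<s_1$, and zero elsewhere. These vectors are orthonormal. Put $\omega_l=1-l/L$ and $v_l=L/l-1$. Let $\theta=\sum_l\vartheta_l\varphi_l$, where the $\vartheta_l\sim\mathcal N(0,v_l/\Lambda_-)$ are independent of each other and of $\mathcal T$. Our prior is the law of
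\[
\beta^*=\beta^0+\sum_{j\in\mathcal T}\psi^{(j)}+T^{-1}\theta .
\]
The last term is supported on the last $s_1$ positions. The support of $\beta^*$ therefore determines $\mathcal T$.

\medskip\noindent\emph{The prior concentrates on $\B$.} The support has at most $s_1+\eta s/2+2K\le s$ points for large $p$. Each $\theta_i$ has variance at most $2L/(\eta s_1\Lambda_-)=o(1/\log p)$. Hence $|\theta|_\infty\to0$ in probability. So all non-zero entries of $\beta^*$ have size at least one, with probability tending to one.

The $\varphi_l$ are eigenvectors of the second difference with zero boundary values, with eigenvalues $4\sin^2(\pi l/2s_1)$ in absolute value. Since $\sum_ll^2v_l\le L^3/6$, Chebyshev's inequality gives
\[
|D\theta|_2^2\le\frac{\pi^2}{s_1^2}\sum_ll^2\vartheta_l^2\le(1+o_P(1))\frac{\pi^2L^3}{6s_1^2\Lambda_-}=(1+o_P(1))\Big(\frac{1-\delta/2}{1-\eta}\Big)^2\kappa k .
\]
In the same way $|D^2\theta|_2^2\le(\pi L/s_1)^2|D\theta|_2^2+2|\theta|_\infty^2=o_P(k)$. Now write
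\[
(T^{-1}\theta)_j=\kappa^{-1/2}\theta_j-(\rho/\bar\rho)(D\theta)_{j+1}.
\]
The first two parts of the prior contribute $O(\sqrt K)=o(\sqrt k)$ to $|D\beta^*|_2$. Hence
\[
|D\beta^*|_2\le\Big(\frac{1-\delta/2}{1-\eta}+o_P(1)\Big)\sqrt k ,
\]
and $\PP(\beta^*\in\B)\to1$.

\medskip\noindent\emph{The effective noise.} Put $N=\lceil\sum_l\omega_l+\Lambda_-\sigma^2+2\eta n^*\rceil$. Since $\sum_l\omega_l=(1-\eta)^2L/2+O(1)$, for large $p$ we have
\[
(1-\delta)n^*\le N\le(1-\delta/2+3\eta)n^* .
\]
A selector may discard observations, so it suffices to treat $n=N$. Put $g_l=Z\varphi_l$ and $x_j=X\psi^{(j)}/d$. Then
\[
Y-X\beta^0=d\sum_{j\in\mathcal T}x_j+r,\qquad r=\varepsilon+\sum_l\vartheta_lg_l .
\]
Given $X$ and $\mathcal T$, the vector $r$ is centered Gaussian with covariance $\Gamma/\Lambda_-$, where
\[
\Gamma=\Lambda_-\sigma^2\mathbf I_N+\sum_lv_lg_lg_l' .
\]
The $x_j$ depend only on innovations of index at most $p-s_1$, and the $g_l$ only on later ones. So the family $(x_j)$ is independent of $(\Gamma,r)$.

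We claim that $\Gamma\succeq(n^*/1000)\mathbf I_N$ with probability tending to one. This is clear if $\Lambda\sigma^2\ge n^*/10$. Otherwise $n^*\le10m/9\le10L/9$ and $N\le0.6L$. At least $0.84L$ indices satisfy $v_l\ge1/9$. The smallest singular value of the Gaussian matrix formed by these columns exceeds $0.1\sqrt L$ with probability tending to one. This proves the claim.

Let $W$ be the matrix of Lemma~\ref{lm:ridge} for these weights. Then $W^{-1}-\Gamma$ is a multiple of the identity, with a coefficient between $0$ and $3\eta n^*$. Therefore
\[
W\preceq\Gamma^{-1}\preceq(1+3000\eta)W.
\]
By Lemma~\ref{lm:ridge}, with probability tending to one,
\begin{equation}\label{trace}
|\Tr\Gamma^{-1}-1|\le C\eta,\qquad\|\Gamma^{-1}\|\le1000/n^* .
\end{equation}
Here and below, $C$ denotes an absolute constant.

\medskip\noindent\emph{The Bayes selector fails.} As $\mathcal T$ is uniform, its Bayes estimator maximizes the likelihood. Replacing $i\in\mathcal T$ by a site $j\notin\mathcal T$ strictly increases the likelihood if
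\begin{equation}\label{swap}
2\,r'\Gamma^{-1}(x_j-x_i)>d\,(x_j-x_i)'\Gamma^{-1}(x_j-x_i).
\end{equation}
The $x_j$ are standard Gaussian vectors, and their pairwise correlations are $o(1)$ because $w\to\infty$. Also $\Lambda_-|\Gamma^{-1}r|_2^2$ has, given $\Gamma$, the law of $g'\Gamma^{-1}g$ for a standard Gaussian vector $g$. Use \eqref{trace}, Bernstein's inequality and $n^*/\log p\to\infty$. With probability tending to one,
\[
\Lambda_-|\Gamma^{-1}r|_2^2\ge1-C\eta,\qquad\max_{i\ne j}\,(x_j-x_i)'\Gamma^{-1}(x_j-x_i)\le2(1+C\eta).
\]

Given $(\Gamma,r,\mathcal T)$, the variables $\chi_j=x_j'\Gamma^{-1}r/|\Gamma^{-1}r|_2$ are jointly Gaussian and standard, with correlations $o(1)$. Choose $j\notin\mathcal T$ maximizing $\chi_j$, and $i\in\mathcal T$ minimizing $\chi_i$. Slepian's inequality and \eqref{sites} give
\[
\chi_j-\chi_i\ge(1-o_P(1))\,d\sqrt\Lambda .
\]
So \eqref{swap} holds with probability tending to one as soon as
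\[
\sqrt{\frac{1-C\eta}{1-\delta/2}}>1+C\eta .
\]
This is true for small $\eta$. Thus the probability of success under the prior tends to zero, uniformly over selectors. Since $\PP(\beta^*\in\B)\to1$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:slasso}]
Fix a small $\epsilon>0$ and then a large integer $w_0$. Let $O$ be the set of multiples of $w_0$ in $\{1,\ldots,p\}$ at distance at least two from $\A^*$. For large $p$ we have $|O|\ge p/(2w_0)$. The eigenvalues of $\Sigma_{O,O}$ lie in $[1-\epsilon,1+\epsilon]$.

Let $u=\Sgn(\beta^*)$. Suppose that a minimizer $\hat\beta$ of \eqref{slasso} has sign vector $u$, and put $r=Y-X\hat\beta$. At $j\in O$ both quadratic penalties have zero derivative. The optimality conditions thus give $|\xi_j'r|\le n\lambda/2$. Multiplying the optimality conditions by $u$ gives
\[
\frac2n(Xu)'r=\lambda s+2\mu\sum_{j=2}^p(u_j-u_{j-1})(\hat\beta_j-\hat\beta_{j-1})+2\nu|\hat\beta|_1\ge\lambda s,
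\]
because $\Sgn$ is non-decreasing. Hence $r\ne0$ and
\begin{equation}\label{nec}
\min_{|x|_2=1}\ \max_{j\in O}|\xi_j'x|\le\frac{|Xu|_2}{s}.
\end{equation}
This inequality involves neither $Y$ nor the tuning parameters. We show that it fails with probability tending to one.

Since $u'\Sigma u\le\kappa s$, the square of its right side is at most $(2-\delta+o_P(1))\log(p/s)$.

For the left side, let $q=\lceil2s\log(p/s)\rceil\ge n$. Let $\|y\|_{(q)}$ be the Euclidean norm of the $q$ entries of $y$ that are largest in absolute value. Gordon's inequality \cite{G} states that, for a norm satisfying $\|\cdot\|\le c\,|\cdot|_2$, a standard Gaussian matrix $G$ with $n$ columns and a standard Gaussian vector $g$,
\[
\E\min_{|x|_2=1}\|Gx\|\ge\E\|g\|-c\sqrt n .
\]
Apply it to the norm $\|\Sigma_{O,O}^{1/2}\,\cdot\|_{(q)}$. With Jensen's inequality, it gives
\[
\E\min_{|x|_2=1}\|X_O'x\|_{(q)}\ge\sqrt{1-\epsilon}\ \E\|g\|_{(q)}-\sqrt{(1+\epsilon)n}.
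\]
We have $|O|/q\to\infty$ and $\log(|O|/q)\sim\log(p/s)$. So the $q$-th largest entry of $g$ in absolute value is $(1+o_P(1))\sqrt{2\log(p/s)}$. Also $|y|_\infty\ge\|y\|_{(q)}/\sqrt q$. By Gaussian concentration, the square of the left side of \eqref{nec} is at least $(2-2\epsilon-o_P(1))\log(p/s)$. Taking $2\epsilon<\delta$ completes the proof.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rq:thr}]
Take $a=1$. We have $|Y|_2^2=O_P(ns)$. The smallest eigenvalue of $XX'$ is at least $p/(4\kappa)$ with probability tending to one. The vector $\tilde\beta=X'(XX')^{-1}Y$ therefore fits $Y$ exactly and satisfies $|\tilde\beta|_2^2=O_P(ns/p)=o_P(1)$. Its fusion penalty is then $o_P(1)$, and $|\tilde\beta|_1\le\sqrt p\,|\tilde\beta|_2=o_P(s)$.

On the other hand, if $|\beta-\beta^*|_\infty\le1/3$, then $|\beta|_1\ge2s/3$ and $|\beta|_2^2\ge4s/9$, and the fusion penalty of $\beta$ is at least $1/9$. With probability tending to one, $\tilde\beta$ has a strictly smaller criterion than every such $\beta$, for all $\lambda>0$ and $\mu,\nu\ge0$.
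\end{proof}

\end{document}
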